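\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\uA}{\underline{\mathcal{A}}}
\newcommand{\ua}{\underline{a}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TNG}{\mathit{TNG}}

\begin{document}

\title{Distributed Team Orchestration via Corrected Beliefs:
A Short Proof of the Team-Nash Gap Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main theorem
of Zhu et al.\ on zero-sum potential team games with a supervisor network.
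The theorem bounds, almost surely, the limiting team-Nash gap (TNG) of the
distributed team-orchestrating algorithm (DTOA) and of its independent
variant. The existing proof compares three processes over epochs and then
passes to a differential inclusion. We instead add an explicit vanishing
correction to the beliefs, after which the theorem follows from a one-round
inequality for a log-sum-exp function. Beyond calculus, we use only the
uniqueness of the stationary distribution of a finite irreducible Markov
chain and the convergence of $L^2$-bounded martingales. The proof also
removes one step-size condition and gives an explicit error term for the
independent variant.
\end{abstract}

\begin{IEEEkeywords}
Team game, distributed learning, fictitious play, Poisson equation,
Lyapunov function
\end{IEEEkeywords}

\section{Introduction}

Multi-team games describe agents who share an interest with their teammates
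and compete with other teams. A basic question is whether simple individual
learning rules make each team act like a single rational player.

Two recent studies answer this question for zero-sum potential team games
(ZSPTGs). D\"onmez et al.\ \cite{donmez} introduce team fictitious play
(team-FP) and prove that it approaches a near team-Nash equilibrium (TNE)
when agents hold common beliefs. Zhu et al.\ \cite{zhu} introduce the
distributed team-orchestrating algorithm (DTOA), in which a network of
supervisors estimates these beliefs. Their main result
\cite[Theorem~2]{zhu} is that the team-Nash gap (TNG) of DTOA obeys the same
asymptotic bound as that of team-FP.

However, the proof has many layers. It cuts time into epochs, compares the
actual process with an ideal process having exact beliefs, and compares the
latter with a reference process having frozen beliefs. The remaining errors
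enter a differential inclusion, and finally the epoch length is sent to
infinity. The second comparison and the analysis of the inclusion are
imported from \cite{donmez}, which in turn uses the limit theory of
\cite{bhs}.

To avoid these layers, we work with the actual process, one round at a time.
A team's action differs from the stationary distribution of its revision
rule by a telescoping term, a martingale difference, and a vanishing term.
The first two can be absorbed into the beliefs at a cost that tends to zero.
The supervisors' errors fall into the third, so their rate of decay is
irrelevant.

This paper makes the following contributions.
\begin{itemize}
\item We construct corrected beliefs that satisfy a noise-free recursion up
to a vanishing error (Lemma~\ref{lem:corrected}). This one computation
replaces the epochs, both auxiliary processes, and the coupling estimates.
\item We deduce both cases of \cite[Theorem~2]{zhu} from a scalar inequality,
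under weaker step-size conditions and with no continuous-time limit
(Theorem~\ref{thm:main}). The case of one supervisor is
\cite[Theorem~4.2]{donmez}.
\item We prove the two supporting facts directly: the supervisors' errors
vanish (Theorem~\ref{thm:belief}), and independent revision with probability
$\delta$ moves the stationary distribution by $O(\delta)$
(Lemma~\ref{lem:stationary}). No result of \cite{zhu} or \cite{donmez} is
used.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:formulation} sets up the model.
Section~\ref{sec:dtoa} recalls DTOA and states the results.
Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Related Work}
\label{sec:related}

Our tools are known, and this section records where they come from.

\textbf{Learning in team games.}
Log-linear learning in a potential game has a Gibbs stationary distribution
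\cite{blume,marden}. D\"onmez et al.\ \cite{logitq} treat slowly varying
payoffs by coupling over epochs, and they compare coordinated with
independent revision. The proofs in \cite{donmez,zhu} follow that approach,
and we know of no other proof of their TNG bounds.

In contrast, we never estimate the law of the learning process more than one
round ahead. The only mixing estimate we need is a Doeblin argument for a
fixed matrix, used to bound the error term of the independent variant.

\textbf{Stochastic approximation with Markov noise.}
Splitting Markov noise by a Poisson equation is the method of M\'etivier and
Priouret \cite{mp,bmp}. Absorbing the pieces into the iterate is the
perturbed-state method; see Kushner and Yin \cite{ky}. Bena\"im and Raimond
\cite{br} use such a splitting, followed by a differential inclusion, for
Markovian fictitious play in two-player games.

Lemma~\ref{lem:corrected} adapts these ideas to DTOA. Here one matrix inverse
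solves the Poisson equation and its continuity suffices, so we need none of
the general convergence theorems in those works.

\textbf{Lyapunov functions and consensus.}
Harris \cite{harris} uses the duality gap as a Lyapunov function for
fictitious play, and smoothed versions appear in \cite{hs,hh}. Our function
$V$ and its drift inequality are the team versions of those of Faizal et
al.\ \cite[Lemma~1]{fow}, who also argue in discrete time. The proof of
Theorem~\ref{thm:belief} is a compact form of the usual contraction over
connectivity windows \cite{jlm,moreau}, which \cite{zhu} uses as well.

These Lyapunov analyses concern players who can form a smoothed best
response directly, which a team of separately revising agents cannot do.
Our contribution is to show that, after the correction, the same short
calculation proves the whole theorem of \cite{zhu}.

\section{Problem Formulation}
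\label{sec:formulation}

In this section, we recall the model of \cite{donmez,zhu} and fix notation.

\subsection{Revisiting Zero-sum Potential Team Games}

A finite set $\cI$ of agents is partitioned into teams $\cI^m$, $m\in\cT$,
of size at most $N$. Agent $i$ has a finite action set $\cA^i$ and a utility
$u^i$ on $\cA=\prod_i\cA^i$. Put $\uA^m=\prod_{i\in\cI^m}\cA^i$ and
$\Pi=\prod_m\Delta(\uA^m)$. Distributions are row vectors, a joint action of
a team is identified with its unit vector, and payoffs extend to $\Pi$ by
taking expectations with independent teams. We write $a^{-i}$ for the actions
of the teammates of $i$ and $\ua^{-m}$ for those of the teams other than $m$.

\begin{definition}[Zero-sum Potential Team Game]
The game is a ZSPTG if there are potentials $\phi^m:\cA\to\mathbb{R}$ such
that: (i) $u^i-\phi^m$ does not depend on $a^i$ for $i\in\cI^m$;
(ii) $\sum_m\phi^m=0$; and (iii)
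$\phi^m(a)=\sum_{l\ne m}\phi^{ml}(\ua^m,\ua^l)$, with a similar decomposition
of the utilities. We set $\overline{\phi}=\max_{m,l}\|\phi^{ml}\|_\infty$.
\end{definition}

\begin{definition}[Team-Nash Gap]
For $\pi\in\Pi$,
\[
\TNG(\pi)=\sum_{m\in\cT}\Big[\max_{\pi'\in\Delta(\uA^m)}
\phi^m(\pi',\pi^{-m})-\phi^m(\pi)\Big].
\]
A profile with zero gap is a TNE.
\end{definition}

\begin{definition}[Smoothed Best Response]
Fix $\tau>0$. For a function $f$ on a finite set, $br_\tau(f)$ is the
distribution proportional to $e^{f/\tau}$.
\end{definition}

For $x\in\prod_m\mathbb{R}^{\uA^m}$ and $a\in\uA^m$, define
\[
q^m(x)(a)=\sum_{l\ne m}\sum_{b\in\uA^l}\phi^{ml}(a,b)\,x^l(b).
\]
The map $q^m$ is linear, and $q^m(\pi)=\phi^m(\cdot,\pi^{-m})$ on $\Pi$.
For $\pi\in\Pi$, the zero-sum condition therefore gives
\begin{gather}
\sum\nolimits_m\langle\pi^m,q^m(\pi)\rangle=0,\label{eq:zerosum}\\
\TNG(\pi)=\sum\nolimits_m\max\nolimits_a q^m(\pi)(a).\label{eq:tng}
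\end{gather}
The smoothed best responses of team $m$ and of agent $i\in\cI^m$ are
\begin{align*}
\mu^m(\pi)&=br_\tau\big(q^m(\pi)\big),\\
p^i_\pi(\cdot\mid a^{-i})&=br_\tau\big(u^i(\cdot,a^{-i},\pi^{-m})\big).
\end{align*}
Let $\varepsilon_\phi>0$ be a lower bound on all the probabilities
$p^i_\pi(a^i\mid a^{-i})$ for pure profiles $\pi$. It is then a lower bound
for all $\pi\in\Pi$, because $\log br_\tau(f)(a^i)$ is concave in $f$.

\subsection{ZSPTG with a Supervisor Network}

Each supervisor $s$ in a finite set $\cS$ sees the joint actions of the teams
in $\cT^s\subseteq\cT$. At round $k$ it holds beliefs
$\pi_k^s=(\pi_k^{m,s})_{m\in\cT}\in\Pi$ and communicates with its neighbors
$\cN_k^s$ in an undirected graph $G_k$ on $\cS$.

\begin{problem}
\label{prob}
Can the limiting value of $\TNG(\pi_k^s)$ under DTOA be bounded directly from
the one-round update rules?
\end{problem}

We work under the network conditions of \cite{zhu}.

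\begin{assumption}
\label{as:cover}
Each $m\in\cT$ belongs to some $\cT^s$.
\end{assumption}

\begin{assumption}
\label{as:graph}
There is an integer $B\ge1$ such that, for every $n\ge1$, the union of the
graphs $G_k$ over the block $nB\le k<(n+1)B$ is connected. Neighborhoods
include the supervisor itself: $s\in\cN_k^s$.
\end{assumption}

The convention $s\in\cN_k^s$ is implicit in \cite{zhu}, where it is used in
the proof of Lemma~3. Remark~\ref{rem:loops} shows that the theorem is false
without it.

\section{Distributed Team-Orchestrating Algorithm}
\label{sec:dtoa}

This section answers Problem~\ref{prob}. We recall the algorithm, treat the
supervisors' errors, and then bound the TNG.

\subsection{Algorithm Description}

Initial actions and beliefs are arbitrary. At round $k$, each team $m$ draws
a set $R\subseteq\cI^m$ of revising agents from a fixed law $\sigma^m$,
independently of the past. In DTOA, $R$ is one random agent, and every agent
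has positive probability. In independent DTOA (iDTOA), each agent joins $R$
independently with probability $\delta\in(0,1)$.

Each $i\in R$ consults a supervisor $s$ of its team; how $s$ is selected will
not matter. The revising agents then independently draw
\[
a_k^i\sim p^i_{\pi_k^s}(\cdot\mid a_{k-1}^{-i}),
\]
and the others repeat their actions. With $\ua_k^m$ the resulting joint
action, the supervisors set
\begin{equation}
\label{eq:gossip}
\pi_{k+1}^{m,s}=
\begin{cases}
\pi_k^{m,s}+\alpha_k(\ua_k^m-\pi_k^{m,s}), & m\in\cT^s,\\
|\cN_k^s|^{-1}\sum_{s'\in\cN_k^s}\pi_k^{m,s'}, & m\notin\cT^s.
\end{cases}
\end{equation}

\subsection{Convergence Analysis}

\begin{assumption}
\label{as:step}
The deterministic step sizes $\alpha_k\in[0,1]$ satisfy
$\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$, and
$\alpha_{k+1}/\alpha_k\to1$.
\end{assumption}

Both \cite{zhu} and \cite{donmez} also require
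$\alpha_k-\alpha_{k+1}\ge\alpha_k\alpha_{k+1}$, which forces
$\alpha_k\le1/(k+1)$. Assumption~\ref{as:step} allows
$\alpha_k=(k+1)^{-\kappa}$ for every $\kappa\in(1/2,1]$.

The true beliefs $\pi_k=(\pi_k^m)_{m\in\cT}$ start from any $\pi_0\in\Pi$ and
follow
\begin{equation}
\label{eq:true}
\pi_{k+1}^m=\pi_k^m+\alpha_k(\ua_k^m-\pi_k^m).
\end{equation}

\begin{theorem}
\label{thm:belief}
Under Assumptions \ref{as:cover}--\ref{as:step}, along every sequence of
actions, $\pi_k^s-\pi_k\to0$ for all $s\in\cS$.
\end{theorem}

Theorem~\ref{thm:belief} is the qualitative part of \cite[Theorem~1]{zhu},
and it is all we need to know about the network. It is proved in
Appendix~\ref{app:belief}.

\subsection{TNG Analysis}

If all agents use the belief $\pi\in\Pi$, one round of revision in team $m$
has the transition matrix
\begin{multline}
\label{eq:kernel}
P^m(\pi)(a,b)=\sum_{R\subseteq\cI^m}\sigma^m(R)
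\prod_{i\in R}p^i_\pi(b^i\mid a^{-i})\\
\times\prod_{i\in\cI^m\setminus R}\mathbf{1}\{b^i=a^i\}.
\end{multline}
This matrix is continuous in $\pi$. It is irreducible, since any change of a
single agent's action has positive probability. Let $\nu^m(\pi)$ be its
stationary distribution, write $\nu=(\nu^m)_m$ and $\mu=(\mu^m)_m$, and put
\[
\lambda=\sup_{m\in\cT,\ \pi\in\Pi}\|\nu^m(\pi)-\mu^m(\pi)\|_1 .
\]

\begin{lemma}
\label{lem:stationary}
For DTOA, $\lambda=0$. For iDTOA,
\[
\lambda\le\Lambda(\delta,\varepsilon_\phi)
\triangleq 2N^2(2/\varepsilon_\phi)^N\delta .
\]
\end{lemma}

Lemma~\ref{lem:stationary} says that a team in steady state plays its
smoothed best response, exactly or nearly. The next lemma is the key step.
It lets us replace the action in \eqref{eq:true} by this steady state.

\begin{lemma}
\label{lem:corrected}
Under Assumptions \ref{as:cover}--\ref{as:step}, for both algorithms, there
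are almost surely vectors $y_k\in\prod_m\mathbb{R}^{\uA^m}$ such that
$y_k-\pi_k\to0$ and
\begin{equation}
\label{eq:corrected}
y_{k+1}-y_k=\alpha_k\big(\nu(\pi_k)-\pi_k+o(1)\big).
\end{equation}
\end{lemma}

We call $y_k$ the corrected beliefs. They may leave $\Pi$ and they depend on
the future. Neither fact matters, since we use them only along a fixed
sample path, as arguments of a function defined on the whole space. Both
lemmas are proved in Appendix~\ref{app:lemmas}. We can now state the main
theorem.

\begin{theorem}
\label{thm:main}
Consider a ZSPTG with a supervisor network under Assumptions
\ref{as:cover}--\ref{as:step}. For both algorithms, almost surely, for every
$s\in\cS$,
\begin{equation}
\label{eq:main}
\limsup_{k\to\infty}\TNG(\pi_k^s)\le
\tau\log|\cA|+|\cT|^2\,\overline{\phi}\,\lambda .
\end{equation}
In particular, the left-hand side is at most
\[
\begin{cases}
\tau\log|\cA|, & \text{for DTOA},\\
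\tau\log|\cA|+|\cT|^2\,\overline{\phi}\,\Lambda(\delta,\varepsilon_\phi),
& \text{for iDTOA},
\end{cases}
\]
and $\Lambda(\delta,\varepsilon_\phi)\to0$ as $\delta\to0^+$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, evaluates a smoothed version of
\eqref{eq:tng} along $y_k$. In \cite{zhu,donmez}, the function $\Lambda$
enters as an upper bound on the distance between the two stationary
distributions, that is, on $\lambda$. Hence \eqref{eq:main} gives their
statements for any such function, and not only for the one in
Lemma~\ref{lem:stationary}.

\begin{remark}
\label{rem:loops}
Self-loops are necessary. Take matching pennies with payoffs $\pm1$ and
$\tau=1$. Let supervisor $0$ see both players and supervisors $1,2$ see
neither. Let $G_k$ have no loops and one edge, cycling through $\{0,1\}$,
$\{1,2\}$, $\{0,2\}$, $\{1,2\}$, and let an isolated supervisor keep its
beliefs, as in \cite{zhu}. Every block of length two is connected. Yet the
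edge $\{1,2\}$ only swaps beliefs, and so $\pi_{4n}^s=\pi_0^s$ for $s=2$ and
all $n$. If this profile is pure, its gap is $2>\tau\log4$.
\end{remark}

\section{Conclusions}
\label{sec:conclusion}

In this paper, we reproved the TNG bound of \cite{zhu} for DTOA and iDTOA
with one change of variables and one Lyapunov inequality. The argument
needed no rate for the supervisors' errors, and it allowed a larger class of
step sizes. It applies unchanged to any other estimation scheme whose errors
vanish almost surely. The Byzantine extension in \cite{zhu} is a separate
result and was not considered here.

\appendix

We use two textbook facts. For a finite irreducible stochastic matrix $P$,
the solutions of $xP=x$ are the multiples of a single probability vector
\cite[Ch.~1]{lp}. A martingale bounded in $L^2$ converges almost surely
\cite[Ch.~12]{williams}. Below, $J$ is the square all-ones matrix, so $xJ=0$
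whenever the entries of $x$ sum to zero.

\subsection{Proof of Theorem \ref{thm:belief}}
\label{app:belief}

Fix $m$ and let $O=\{s:m\in\cT^s\}$, which is nonempty. Let $e_k$ and $r_k$
be the maxima of $\|\pi_k^{m,s}-\pi_k^m\|_1$ over $s\in\cS$ and over
$s\in O$, respectively. Since $r_{k+1}=(1-\alpha_k)r_k$, the sequence $r_k$
decreases to zero.

Fix $k$ and put $L=(|\cS|+1)B$. Unroll the averaging in \eqref{eq:gossip},
stopping at round $k$ or at a member of $O$. This writes $\pi_{k+t}^{m,s}$ as
a convex combination of old terms $\pi_k^{m,s'}$, with $s'\notin O$, and
direct terms $\pi_j^{m,s'}$, with $s'\in O$ and $k\le j\le k+t$. The total
weight $w_t(s)$ of the direct terms is either zero or at least $|\cS|^{-t}$.

The set $\{s:w_t(s)>0\}$ contains $O$, and it never shrinks because
$s\in\cN_{k+t}^s$. Until it equals $\cS$, it grows during each block of
Assumption~\ref{as:graph}, since some edge of that block leaves it. Any $L$
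consecutive rounds contain $|\cS|$ such blocks. Hence
$w_L(s)\ge\theta\triangleq|\cS|^{-L}$ for all $s$.

An old term is within $e_k$ of $\pi_k^m$, a direct term is within $r_k$ of
$\pi_j^m$, and $\|\pi_{j+1}^m-\pi_j^m\|_1\le2\alpha_j$. Therefore
\[
e_{k+L}\le(1-\theta)e_k+r_k+2\sum_{j=k}^{k+L-1}\alpha_j .
\]
The last two terms vanish as $k\to\infty$, so
$\limsup e_k\le(1-\theta)\limsup e_k$. As $e_k\le2$, this gives $e_k\to0$.
\qed

\subsection{Proof of Lemmas \ref{lem:stationary} and \ref{lem:corrected}}
\label{app:lemmas}

\textbf{Proof of Lemma \ref{lem:stationary}.}
Fix $m$ and $\pi$ and omit them from $P$, $\mu$, and $\nu$. By the potential
property, $p^i_\pi(\cdot\mid a^{-i})$ is the conditional law of $a^i$ given
$a^{-i}$ under $\mu$. Thus revision by a set $R$ with $|R|\le1$ preserves
$\mu$. For DTOA this gives $\nu=\mu$. For iDTOA it gives
\[
\|\mu P-\mu\|_1\le2\,\mathbb{P}(|R|\ge2)\le N^2\delta^2 .
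\]

Let $t=\lceil1/\delta\rceil\le2/\delta$. Since $(1-\delta)^t\le1/2$, with
probability at least $2^{-N}$ all agents of the team revise within $t$ steps
of $P$. Given any such schedule and any target $b$, the probability that
every agent $i$ chooses $b^i$ at its last revision is at least
$\varepsilon_\phi^N$. So all entries of $P^t$ are at least
$\gamma=(\varepsilon_\phi/2)^N$, and $P^t-\gamma J$ is nonnegative with row
sums at most $1-\gamma$. Now
\[
\mu-\nu=\sum_{j=0}^{t-1}(\mu-\mu P)P^j+(\mu-\nu)(P^t-\gamma J),
\]
whence $\|\mu-\nu\|_1\le tN^2\delta^2+(1-\gamma)\|\mu-\nu\|_1$. It follows
that $\|\mu-\nu\|_1\le2N^2\delta/\gamma$. \qed

\medskip
\textbf{Proof of Lemma \ref{lem:corrected}.}
Fix $m$. For $\pi\in\Pi$, the matrix $I-P^m(\pi)+J$ is invertible. Indeed,
suppose that $x(I-P^m(\pi)+J)=0$. Summing the entries shows that $x$ has sum
zero. Then $x=xP^m(\pi)$, so $x$ is a multiple of $\nu^m(\pi)$, and thus
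$x=0$. The inverse $Z(\pi)$ is continuous on the compact set $\Pi$, hence
bounded and uniformly continuous.

Write $a_k=\ua_k^m$, and let $P_k$, $Z_k$, $\nu_k$ be the values of $P^m$,
$Z$, $\nu^m$ at $\pi_k$. Since $(a_k-\nu_k)(I-P_k+J)=a_k-a_kP_k$, we have the
Poisson equation
\begin{equation}
\label{eq:poisson}
(a_k-a_kP_k)Z_k=a_k-\nu_k .
\end{equation}

Let $\cF_k$ be the history of all teams through round $k$, and put
$\xi_{k+1}=a_{k+1}-\mathbb{E}[a_{k+1}\mid\cF_k]$. Round $k+1$ uses the
beliefs $\pi_{k+1}^s$, which all equal $\pi_k+o(1)$ by
Theorem~\ref{thm:belief} and \eqref{eq:true}. Each factor $p^i_\pi$ in
\eqref{eq:kernel} is uniformly continuous in $\pi$. Hence, whichever
supervisors are consulted,
\begin{equation}
\label{eq:onestep}
a_{k+1}-\xi_{k+1}=\mathbb{E}[a_{k+1}\mid\cF_k]=a_kP_k+o(1).
\end{equation}

The terms $\alpha_j\xi_{j+1}Z_j$ are martingale differences bounded by a
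constant times $\alpha_j$. Since $\sum_j\alpha_j^2<\infty$, their series
converges almost surely. On that event, define
\[
y_k^m=\pi_k^m+\alpha_ka_kZ_k+\sum_{j\ge k}\alpha_j\xi_{j+1}Z_j .
\]
Then $y_k^m-\pi_k^m\to0$. Moreover,
$\alpha_{k+1}Z_{k+1}=\alpha_k(Z_k+o(1))$, because
$\alpha_{k+1}/\alpha_k\to1$ and $\pi_{k+1}-\pi_k\to0$. Using
\eqref{eq:true}, \eqref{eq:onestep}, and \eqref{eq:poisson} in turn, we get
\begin{align*}
&y_{k+1}^m-y_k^m\\
&\quad=\alpha_k\big[a_k-\pi_k^m+(a_{k+1}-\xi_{k+1}-a_k)Z_k+o(1)\big]\\
&\quad=\alpha_k\big[a_k-\pi_k^m-(a_k-a_kP_k)Z_k+o(1)\big]\\
&\quad=\alpha_k\big[\nu_k-\pi_k^m+o(1)\big].
\end{align*}
This is the $m$th component of \eqref{eq:corrected}. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

Let $c$ be the right-hand side of \eqref{eq:main}. On
$\prod_m\mathbb{R}^{\uA^m}$, define the smooth function
\[
V(x)=\tau\sum_{m\in\cT}\log\sum_{a\in\uA^m}e^{q^m(x)(a)/\tau}.
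\]
By \eqref{eq:tng}, $\TNG\le V$ on $\Pi$. Fix $\pi\in\Pi$ and write
$\mu=\mu(\pi)$ and $\nu=\nu(\pi)$. Since each $q^m$ is linear,
\[
\langle\nabla V(\pi),z\rangle=\sum\nolimits_m\langle\mu^m,q^m(z)\rangle .
\]
Taking $z=\mu$, $z=\pi$, and $z=\nu-\mu$ gives
\begin{align*}
\langle\nabla V(\pi),\mu\rangle&=0,\\
\langle\nabla V(\pi),\pi\rangle
&=V(\pi)+\tau\sum\nolimits_m\langle\mu^m,\log\mu^m\rangle\\
&\ge V(\pi)-\tau\log|\cA|,\\
\langle\nabla V(\pi),\nu-\mu\rangle&\le|\cT|^2\,\overline{\phi}\,\lambda .
\end{align*}
The first relation is \eqref{eq:zerosum} at the profile $\mu$. The second
follows by taking logarithms in the definition of $\mu^m$, whose entropy is
at most $\log|\uA^m|$. The third uses
$\|q^m(z)\|_\infty\le\overline{\phi}\sum_{l\ne m}\|z^l\|_1$. Together they
yield
\begin{equation}
\label{eq:drift}
\langle\nabla V(\pi),\nu(\pi)-\pi\rangle\le c-V(\pi),\qquad\pi\in\Pi .
\end{equation}

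Fix a sample path on which Lemma~\ref{lem:corrected} holds. Both $y_k$ and
$y_{k+1}$ equal $\pi_k+o(1)$, and $V$ and $\nabla V$ are uniformly continuous
on bounded sets. The mean value theorem, \eqref{eq:corrected}, and
\eqref{eq:drift} give
\begin{align*}
&V(y_{k+1})-V(y_k)\\
&\quad=\alpha_k\big[\langle\nabla V(\pi_k),\nu(\pi_k)-\pi_k\rangle
+o(1)\big]\\
&\quad\le\alpha_k\big[c-V(y_k)+o(1)\big].
\end{align*}
So, for any $c'>c$ and all large $k$,
\[
V(y_{k+1})-c'\le(1-\alpha_k)\big(V(y_k)-c'\big).
\]
Since $\sum_k\alpha_k=\infty$, we get $\limsup V(y_k)\le c'$, and hence
$\limsup V(y_k)\le c$. Finally, $\pi_k^s-y_k\to0$ by
Theorem~\ref{thm:belief} and Lemma~\ref{lem:corrected}, so
\[
\TNG(\pi_k^s)\le V(\pi_k^s)=V(y_k)+o(1).
\]
This proves \eqref{eq:main}, and Lemma~\ref{lem:stationary} gives the two
cases. \qed

\end{document}
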